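# Temporal constraint networks with $n^{1-\varepsilon}$-bit endpoints in time $k^{o(e)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter, Meiri and Pearl solve a temporal constraint satisfaction problem (TCSP) with $n$ time points, $e$ edges and at most $k$ intervals per edge in time $O(n^3k^e)$. We show that time $k^{o(e)}$ suffices, provided that the finite endpoints are integers of at most $n^{1-\varepsilon}$ bits, for a fixed $\varepsilon>0$. More precisely, let $e\ge n$, $k\ge2$ and $d=\lceil e/n\rceil$. Under this restriction we decide consistency, find a scenario and compute the minimal network deterministically, in polynomial working space and in time
$$2^{O\left(\min\{e\log k,\;n\log^2(dk)\}\,(\log\log n)^2/\sqrt{\log n}\right)}.$$
This is $2^{o(n)}$ when $d$ and $k$ are polylogarithmic.

The algorithm uses the recent refutation of the Exponential Time Hypothesis, in the form given by Gaspers. That result does not apply directly, because the times in a scenario take too many bits to write down. We show how to check all the constraints while writing down very few times. Removing the restriction on the endpoints would give a subexponential algorithm for Subset Sum.

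## 1. Introduction

Schedules, plans and timed programs are often specified by bounds on the time that passes between events. Dechter, Meiri and Pearl [7] introduced the TCSP as a network model for such specifications. Each edge restricts the difference of two time points to a union of intervals. With one interval per edge this is a shortest paths problem, whose cubic bound has recently been lowered [2]. With several intervals it is NP-hard. The decomposition scheme of [7] then examines every choice of one interval per edge, at a cost of $O(n^3k^e)$. This is the bound that we improve.

Later worst-case bounds are stated in terms of $n$. Dabrowski, Jonsson, Ordyniak and Osipov [6] obtain $2^{O(n(\log n+B))}$ for $B$-bit endpoints, and $2^{O(n\log\log n)}$ for bounded endpoints. Fichte et al. [8] maximize the number of satisfied single-interval constraints of magnitude $W$ in time $O^*((W+3)^n)$. A standard linear programming argument, recalled in Section 3, gives $(dk)^{O(n)}$, where $d=\lceil e/n\rceil$. None of these bounds is subexponential, even for bounded degree and $k=2$.

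The Exponential Time Hypothesis excluded such a bound, but it was refuted in 2026 [5, 13]; see also Gaspers [9]. Subexponential algorithms followed for Hamiltonicity [11], the traveling salesperson problem [10], acyclicity and order constraints [18], and vertex orderings [19]. To our knowledge, none covers general disjunctive metric constraints. The following example shows the difficulty.

**Example 1.1.** A courier drives $n$ legs, each by one of two roads of known duration. For $O(n)$ given pairs of stops, the two visits must be less than one hour or more than three hours apart. A plan is described by $n$ bits. The constraints, however, speak of arrival times, and listing these takes about $n(B+\log n)$ bits. The new satisfiability algorithms divide the exponent by only $\sqrt{\log n}$. Applied to the arrival times, they are slower than trying every plan.

For integer endpoints of at most $n^{1-\varepsilon}\log k$ bits, and any fixed $\gamma>0$, we solve the TCSP in time:

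1. $k^{o(e)}$ on every constraint graph, taking $e\ge n$;
2. $(dk)^{o(n)}$ if $d$ or $\log(dk)$ is at most $(\log n)^{1/2-\gamma}$;
3. $2^{o(n)}$ if $\log(dk)\le(\log n)^{1/4-\gamma}$.

Two ideas are central. First, after a short guess, almost every comparison between long numbers is either settled inside a small cluster or replaced by a comparison between short ranks. Second, comparisons can be expressed by inclusion–exclusion through disequalities. After hashing, a disequality has a short witness on average. Hash functions that work for all candidate scenarios at once can be found by the counting algorithm itself.

Section 2 states the main theorem. Section 3 represents scenarios by tours, and Section 4 shortens the comparisons. Sections 5 and 6 count the tours that pass them. Section 7 treats other formalisms and discusses the restrictions, and Section 8 concludes.

## 2. The TCSP model

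A TCSP has real variables $X_1,\dots,X_n$, with $n\ge4$, which are the vertices of its constraint graph. An edge $(u,v)$ carries a set of disjoint intervals and requires $X_v-X_u$ to lie in one of them. Intervals may be closed, open, half-open or unbounded. Their finite endpoints are integers of at most $B$ bits. Unary constraints are edges to an origin, which is one of the $n$ variables. Parallel edges are allowed.

Let $e$ be the number of edges, or $n$ if that is larger. Let $k$ be the largest number of intervals on an edge, or $2$ if that is larger. Put $d=\lceil e/n\rceil$. Logarithms are binary.

A *scenario* is a solution, and the network is *consistent* if it has one. The *minimal network* gives, for every pair $u,v$, the set of values of $X_v-X_u$ over all solutions.

A *labeling* selects one interval on each edge and so defines a *simple temporal problem* (STP). Its *distance graph* has an arc $u\to v$ of length $c$ for each bound $X_v-X_u\le c$.

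**Theorem 2.1** (see [7, Theorem 3.1 and Corollary 3.5]). *An STP with closed intervals is consistent if and only if its distance graph has no negative cycle. In that case $X_v-X_u$ ranges over $[-\mathrm{dist}(v,u),\mathrm{dist}(u,v)]$.*

A *ring CSP* consists of variables with finite domains and of *factors*. Each factor maps the assignments of some of the variables into a commutative ring. The *partition function* is the sum, over all assignments, of the product of the factors. The *width* of a variable is the logarithm of its domain size. The width of a factor is the sum of the widths of its variables.

**Theorem 2.2** (Gaspers [9, Theorem 27]). *Suppose that the factors of a ring CSP have width at most $w_0$ each and at most $w$ in total. Then the partition function can be computed deterministically, in polynomial space, with*
$$2^{O\left(w/\sqrt{\log(2+w/w_0)}\right)}$$
*operations. A ring operation or an oracle evaluation of a factor counts as one operation.*

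This is the only recent result used in our proofs. Our main theorem is the following.

**Theorem 2.3.** *Fix $\varepsilon>0$. For a TCSP with $B\le n^{1-\varepsilon}\log k$, one can decide consistency, find a scenario if there is one, and output the minimal network, deterministically, in polynomial working space and in time*
$$2^{O\left(\Lambda(\log\log n)^2/\sqrt{\log n}\right)},\qquad \Lambda=\min\{e\log k,\ n\log^2(dk)\}.\tag{2.1}$$

The proof occupies Sections 3–6 and Appendix A. Implied constants may depend on $\varepsilon$. We may assume that $\varepsilon\le1/2$ and that every edge has at least one interval. We shall use only that $B=O(n^{1-\varepsilon}\log k)$.

## 3. Tours

We first simplify the network.

**Lemma 3.1.** *In polynomial time, and without affecting consistency, the network can be replaced by a connected one with $N$ vertices and maximum degree at most $\Delta=d+2$, where $N$ is a power of two and $n\le N<10n$. Every edge has between $1$ and $k$ disjoint closed intervals, none of which is the whole line. Finite endpoints are integers of $B+O(\log n)$ bits.*

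**Proof.** Multiply all endpoints by $n$, and close each finite open end by moving it inward by $1$. A solution of the new network, divided by $n$, solves the old one. Conversely, take a consistent labeling of the old network. Each cycle of its distance graph has length at least $0$, and at least $1$ if it uses a strict bound. After scaling, a simple cycle loses at most $n$ by the inward moves, so no negative cycle arises.

Delete the edges that allow the whole line. Components can be translated independently, so we may join them by fewer than $n$ edges labeled $\{[0,0]\}$. There are now at most $2dn$ edges. Replace each vertex of degree $t$ by a chain of $\lceil t/d\rceil$ copies, joined by edges $\{[0,0]\}$, each taking at most $d$ of its edges. This gives at most $5n$ vertices. Lengthen one chain to reach a power of two. □

Put
$$\lambda=\log N,\qquad \kappa=\log(dk),\qquad \mu=\min\{d,\kappa\}.$$
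We have $\mu\kappa\le\kappa^2$ and $\mu\kappa\le d\log k+\kappa\log d=O(d\log k)$. Hence $N\mu\kappa=O(\Lambda)$, and it suffices to decide consistency in time
$$2^{O(N\mu\kappa\log^2\lambda/\sqrt\lambda)}.\tag{3.1}$$

A *move* from a vertex is a walk of one, two or three edges, with a finite endpoint chosen on each edge. Its *duration* is the sum of these endpoints, each negated if its edge is traversed backward. Let $D$ be the least power of two that is at least $3(2k\Delta)^3$. Number the moves from each vertex by $1,\dots,D$, with repetitions, and put $H=N\log D$. Then $N\kappa\le H=O(N\kappa)$.

**Definition 3.2.** A *tour* is a word $y\in\{1,\dots,D\}^N$ whose first $N-1$ moves, made from vertex $v_1=1$, arrive at vertices $v_2,\dots,v_N$ such that $v_1,\dots,v_N$ are distinct. Vertex $v_p$ occupies *position* $p$. Its *time* $x_{v_p}(y)$ is the total duration of the first $p-1$ moves.

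The last letter is present only for uniformity. There are at most $2^H$ tours.

**Theorem 3.3.** *The network is consistent if and only if the times of some tour form a solution.*

**Proof.** Call an edge *tight* in a solution if its difference equals one of its endpoints. Choose a solution whose graph of tight edges has as few components as possible, and suppose that there are several. Some edge leaves a component $C$, and its difference lies in the interior of an interval with a finite endpoint. Translate $C$ so that the difference approaches that endpoint, and stop as soon as an edge leaving $C$ becomes tight. We obtain a solution with fewer components, a contradiction.

The tight edges therefore contain a spanning tree. By Sekanina's theorem [16], the vertices of a tree can be ordered cyclically so that consecutive ones are at distance at most three. Starting at vertex $1$, this order gives a tour whose times are the solution, translated so that $x_1=0$. The converse is immediate. □

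Trying all tours takes time $2^{O(N\kappa)}=(dk)^{O(n)}$. This is within (3.1) if $N$ is bounded. It is also within (3.1) if $d>2^{\sqrt\lambda}$, since then $\mu\ge\sqrt\lambda$. From now on $N$ is large and $d\le2^{\sqrt\lambda}=N^{o(1)}$.

Call a quantity *negligible* if it is $2^{O(N\kappa/\lambda)}$. Polynomials in the input length are negligible, and so is $2^{N^{1-\gamma}\kappa}$ for fixed $\gamma>0$. A bounded number of negligible factors does not affect (3.1). All enumerations below are performed one item at a time, in polynomial space.

## 4. Shortening the comparisons

Let $s$ be the power of two with $\lambda^2\le s<2\lambda^2$, and put
$$M=\lceil N^{1-\varepsilon/2}\rceil,\qquad r=s\Delta\lambda .$$
Cut the positions into $N/s$ *pieces* of $s$ consecutive positions. Cut the sequence of pieces into *blocks* of $M$ pieces; the last block may be shorter.

Fix $b=O(N^{1-\varepsilon}\kappa)$ such that $2^b>10N(1+|c|)$ for every finite endpoint $c$. The *basic numbers* are the finite endpoints, their negatives, and the numbers $a2^j$ with integers $|a|\le2N$ and $0\le j\le b$. There are $2^{O(\lambda+\kappa)}$ of them.

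Every integer $z$ with $|z|<2^b$ lies between basic numbers $z^-$ and $z^+$ such that
$$z^-\le z\le z^+,\qquad z^+-z^-\le |z|/N.\tag{4.1}$$
Indeed, $z$ is itself basic if $|z|\le2N$. Otherwise round it to multiples of $2^j$, where $N2^j<|z|\le N2^{j+1}$.

**Definition 4.1.** An *advice* consists of:

1. at most $5N/s$ positions, including the first position of each piece, with distinct vertices *pinned* to them (vertex $1$ to position $1$);
2. at most $4\lambda N/M$ *anchor* pieces, including the first piece of each block, each with an integer time of absolute value below $2^b$ (time $0$ for the first piece);
3. a partition of the pieces into *clusters* of at most $M$ pieces;
4. at most $4N/s$ *listed inequalities* $X_v-X_u\le c$, where $u$ and $v$ are pinned and $c$ is a sum of two basic numbers.

An advice takes $O((\lambda+\kappa)N/s+b\lambda N/M)=O(N\kappa/\lambda)$ bits, so the number of possibilities is negligible.

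Fix an advice. A tour *fits* it if the following conditions hold.

- The tour agrees with the pins.
- The first vertex of every anchor piece has the stated time.
- In every cluster, the time differences within its pieces and the listed inequalities among its vertices together imply the constraints of all edges inside the cluster.

By Theorem 2.1, the last condition can be checked in polynomial time from the pins and moves of the cluster's own pieces. Let $Y$ be the set of fitting tours. Let $Y'\subseteq Y$ consist of those whose times satisfy the listed inequalities.

The *thresholds* are the sums of one anchor time and $(2r+1)(3s+2)$ basic numbers, counted with repetitions. There are fewer than $2^q$ of them, for some $q\ge\lambda$ with $q\le(d\lambda)^{O(1)}\kappa$.

An interval $[a,a']$ on an edge $(u,v)$ is *certified* by a tour if both $[x_u+a,x_v]$ and $[x_v,x_u+a']$ contain a threshold. This implies $a\le x_v-x_u\le a'$, so at most one interval of an edge is certified. An edge is *exempt* if its constraint follows from the listed inequalities alone.

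**Definition 4.2.** For an edge $i$, put $V_i(y)=1$ if $i$ is not exempt, joins different clusters, and has no certified interval. Otherwise put $V_i(y)=0$. A tour is *accepted* if it lies in $Y'$ and $V_i(y)=0$ for every edge $i$.

The next proof uses the ball-growing method of Awerbuch [3].

**Theorem 4.3.** *The network is consistent if and only if some advice has an accepted tour.*

**Proof.** In an accepted tour, every edge is exempt, lies inside a cluster, or has a certified interval. In each case it is satisfied.

Conversely, take a tour whose times $x$ form a solution. For an edge $i=(u,v)$, let the *slack* $\sigma_i$ be the distance from $x_v-x_u$ to the nearest endpoint of the interval containing it. Thus
$$x_v-x_u=c_i+z_i,\qquad |z_i|=\sigma_i<2^b,\tag{4.2}$$
where $c_i$ is a finite endpoint.

Regard the edges as a multigraph on the pieces, of degree at most $s\Delta$. Let $R_i$ be the set of pieces reachable from the piece of $v$ by at most $2r$ edges, each of slack at most $\sigma_i$. Call $i$ *heavy* if $|R_i|\ge M$, and *light* otherwise.

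*Heavy edges.* A random sample of $\lceil2\lambda N/M\rceil$ pieces misses a given set of at least $M$ pieces with probability below $N^{-2}$. Hence some sample meets $R_i$ for all heavy $i$. Take this sample and the first pieces of the blocks as anchors, with their true times.

Let $i=(u,v)$ be heavy. Follow a simple path of at most $2r$ edges, of slack at most $\sigma_i$, from an anchor to the piece of $v$. A time difference inside a piece is a sum of at most $3s$ signed endpoints. Each edge $h$ of the path contributes $\pm(c_h+z_h)$. This expresses $x_v$ as an anchor time plus at most $(2r+1)(3s+2)$ terms.

Round all the terms $\pm z_h$ down, or all up, by (4.1). There are fewer than $N$ of them, so we obtain thresholds $\theta^-,\theta^+$ with
$$x_v-\sigma_i\le\theta^-\le x_v\le\theta^+\le x_v+\sigma_i.$$
These certify the interval that contains $x_v-x_u$.

*Clusters.* In the graph of light edges on the pieces not yet clustered, grow balls $C_0\subseteq C_1\subseteq\cdots$ around any piece. Stop at the first $t$ with $|C_{t+1}|\le(1+1/(s\Delta))|C_t|$. Make $C_t$ a cluster, remove it, and repeat.

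Since $(1+1/(s\Delta))^r\ge N$, we have $t\le r$. Every light edge from $C_t$ to a remaining piece ends in $C_{t+1}\setminus C_t$, so there are at most $|C_t|$ such edges. In total, at most $N/s$ light edges join different clusters. For each of them, pin its ends and list the finite bounds of its satisfied interval. These edges become exempt.

A cluster with more than one piece has a spanning tree of light edges with diameter at most $2r$. Let $i$ have the largest slack in this tree. Then $R_i$ contains the cluster. As $i$ is light, the cluster has fewer than $M$ pieces.

*Edges inside clusters.* On the pieces of each cluster, take a minimum spanning forest with respect to slack, using all edges inside the cluster. For every forest edge $h=(u,v)$, pin its ends and list
$$c_h+z_h^-\le X_v-X_u\le c_h+z_h^+.$$

Let $i$ be any edge inside the cluster. The pieces of its ends are joined by a forest path of fewer than $N$ edges, all of slack at most $\sigma_i$. Consider an assignment that satisfies the inequalities listed for this forest and has the same differences as $x$ within the pieces. By (4.1), its difference on $i$ is within $\sigma_i$ of that of $x$, so it satisfies $i$.

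Finally, pin the first position of every piece. We have used at most $5N/s$ pins and $4N/s$ inequalities, and the tour is accepted. □

It remains to count the accepted tours of a fixed advice. Call the edges and the listed inequalities *links*. Each link has two ends, and there are at most $\Delta N$ links. Put $f_i=V_i$ for an edge. For a listed inequality, let $f_i$ be $1$ if it holds and $0$ otherwise.

We write $[P]$ for the truth value of $P$. As in communication protocols for comparison [12], we compare two numbers at their first differing bit.

**Lemma 4.4.** *Every link $i$ has a representation*
$$f_i(y)=\sum_{\tau=1}^{m_i}c_{i\tau}\,[\alpha_{i\tau}(y)\ne\beta_{i\tau}(y)],\tag{4.3}$$
*with integer coefficients and bit strings of length $q_i$. The string $\alpha_{i\tau}$ depends only on the time and cluster of the first end, and $\beta_{i\tau}$ only on those of the second. Coefficients and strings are computable in negligible time. For edges we may take common values $m_i=O(kq^2)$ and $q_i=O(q)$. For listed inequalities, $m_i,q_i=O(b)$.*

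**Proof.** For nonnegative integers $A,A'$ written with the same number of bits,
$$[A<A']=\sum_j\big[(A_1,\dots,A_{j-1},A_j,1)=(A'_1,\dots,A'_{j-1},0,A'_j)\big].\tag{4.4}$$
A listed inequality is the comparison $x_v<x_u+c+1$. After a common shift, it compares nonnegative integers of $O(b)$ bits.

An interval $[z,z']$ contains a threshold if and only if the number of thresholds below $z$ is less than the number that are at most $z'$. These are $q$-bit integers, and they can be computed by enumerating the thresholds. A product of equalities is one equality between concatenated strings. By (4.4), the indicator $R$ that an edge has a certified interval is therefore a sum of at most $kq^2$ equalities.

The indicator $C$ that its ends share a cluster is one equality. For a nonexempt edge, $V_i=1-C-R+CR$. Finally, write each equality as $1$ minus a disequality, write $1$ as $[0\ne1]$, and pad. □

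## 5. Short witnesses

Identify the bit strings of length $q_i$ with the field $\mathbb F_{2^{q_i}}$, which can be constructed by exhaustive search in negligible time. The *depth* $\delta(z)$ of a string is the position of its first $1$, and $\delta(0)=0$.

Give each link a nonzero *multiplier* $a_i$, and put
$$\delta_{i\tau}(y)=\delta\big(a_i\alpha_{i\tau}(y)+a_i\beta_{i\tau}(y)\big).$$
The two strings differ exactly when this depth is positive. The first $\delta_{i\tau}(y)$ bits of the two products then witness the difference.

If $z\ne0$ and $a$ is uniform among the nonzero elements, then so is $az$. Thus $\Pr[\delta(az)=j]\le2^{1-j}$ for $j\ge1$. For every $z$ and every integer $\ell\ge0$, it follows that
$$\sum_{j>2\ell}2^{\lceil j/2\rceil}\Pr[\delta(az)=j]\le6\cdot2^{-\ell}.\tag{5.1}$$

Put $\ell_i=\lceil\log(\Delta m_iq_i)\rceil$. For edges this is a common value $\ell=O(\kappa+\log\lambda)$. For listed inequalities it is $O(\lambda+\kappa)$. Define
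$$\nu=H+9N,\qquad L=4\nu+3\ell\min\{\Delta N,4\nu\}+3\sum_{i\text{ listed}}\ell_i.$$
Then
$$N\kappa\le L=O(N\mu(\kappa+\log\lambda)).\tag{5.2}$$

**Definition 5.1.** A *selection* $\omega$ chooses a set of links and, for each chosen link $i$, a pair $(\tau_i,j_i)$ with $1\le\tau_i\le m_i$ and $1\le j_i\le q_i$. It *holds* for $y$ if $\delta_{i\tau_i}(y)=j_i$ for every chosen $i$. Its *cost* is the sum of $\ell_i+j_i$ over the chosen links.

Divide the vertices into $K=2^{\lceil\lambda/4\rceil}$ equal *groups*. For each ordered pair of groups, the edges from the first to the second form a *bundle*, of at most $\Delta N/K$ edges. Each listed inequality is a bundle by itself.

**Lemma 5.2.** *Fix any multipliers. For each bundle $\Gamma$, let $F_\Gamma$ be an integer function of selections on $\Gamma$, with values of polynomial length, computable in negligible time and polynomial space. Then*
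$$\sum_{y\in Y}\ \sum_{\substack{\omega\text{ holds for }y\\ \mathrm{cost}(\omega)\le L}}\ \prod_\Gamma F_\Gamma(\omega|_\Gamma)\tag{5.3}$$
*can be computed in time (3.1) and polynomial space.*

**Proof.** See Appendix A. □

The sum (5.3) omits the expensive selections. We now choose multipliers for which the omission does no harm. The method is that of conditional expectations, with Lemma 5.2 evaluating the potential.

**Lemma 5.3.** *In time (3.1) one can find multipliers such that every selection that holds for some $y\in Y$ has cost at most $3\nu+3\sum\ell_i$, the sum being over its chosen links.*

**Proof.** Number the links. Let $w_i(j)=2^{\lceil j/2\rceil}$ if $j>2\ell_i$, and $w_i(j)=0$ otherwise. Put
$$\Phi_t=\sum_{y\in Y}\prod_{i\le t}\Big(1+\sum_\tau w_i(\delta_{i\tau}(y))\Big).$$
We choose $a_1,a_2,\dots$ in turn, taking $a_t$ to minimize $\Phi_t$. By (5.1), the mean of $\Phi_t$ over $a_t$ is at most $(1+6m_t2^{-\ell_t})\Phi_{t-1}\le(1+6/\Delta)\Phi_{t-1}$. Hence these choices give
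$$\Phi_t\le2^H(1+6/\Delta)^{\Delta N}<2^\nu.\tag{5.4}$$

Call a selection *deep* if $j_i>2\ell_i$ for every chosen link. On expanding the product, $\Phi_t$ becomes a sum over the pairs $(y,\omega)$ in which $\omega$ is a deep selection on the first $t$ links that holds for $y$. Such a pair contributes $\prod2^{\lceil j_i/2\rceil}$. By (5.4), $\omega$ has $\sum j_i<2\nu$, and so its cost is below $3\nu$.

This also shows that the minimization can be carried out. Suppose that $a_1,\dots,a_{t-1}$ have been chosen, and let $a_t$ be arbitrary. Every selection contributing to $\Phi_t$ has cost at most $3\nu+\ell_t+q_t\le4\nu\le L$. Lemma 5.2 therefore computes $\Phi_t$ exactly, if we give weight zero to selections that use a later link. The number of multipliers to try is negligible.

Finally, split any selection that holds for $y$ into its deep part and the rest. The deep part costs less than $3\nu$. Each remaining link costs at most $3\ell_i$. □

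**Corollary 5.4.** *For each bundle $\Gamma$ of edges, let $Q_\Gamma$ be a multilinear integer polynomial whose coefficients have polynomial length and are computable in negligible time and polynomial space. If $\sum_\Gamma\deg Q_\Gamma\le4\nu$, then*
$$\sum_{y\in Y'}\prod_\Gamma Q_\Gamma\big((V_i(y))_{i\in\Gamma}\big)$$
*can be computed in time (3.1).*

**Proof.** Use the multipliers of Lemma 5.3. Sum over $Y$ instead of $Y'$, multiplying by $f_i(y)$ for each listed inequality $i$. By (4.3),
$$f_i=\sum_\tau\sum_{j\ge1}c_{i\tau}[\delta_{i\tau}=j].$$
Substituting this gives a sum over selections.

For a bundle of edges, $F_\Gamma$ is the coefficient in $Q_\Gamma$ of the monomial of chosen edges, multiplied by their coefficients $c_{i\tau_i}$. For a listed inequality, the weight is $c_{i\tau_i}$ if it is chosen and $0$ if not.

A selection of nonzero weight chooses at most $\min\{\Delta N,4\nu\}$ edges. If it holds for a tour in $Y$, its cost is at most $L$ by Lemma 5.3. Hence the required sum equals (5.3). □

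## 6. Solving the general TCSP

If there are at most $4\nu$ edges, Corollary 5.4 already counts the accepted tours, with $Q_\Gamma=\prod_{i\in\Gamma}(1-V_i)$. In general we must lower the degree. We test for a zero vector by parities, following Razborov [15], and compute modulo a power of two. Related uses of such moduli appear in [4] and [9, Theorem 34].

Number the nonempty bundles of edges $\Gamma_1,\Gamma_2,\dots$. There are at most $K^2\le4\sqrt N$ of them. Regard $(V_i(y))_{i\in\Gamma_g}$ as an element $z_g(y)$ of the field with $2^{|\Gamma_g|}$ elements. Given nonzero elements $a'_g$, put $\delta'_g(y)=\delta(a'_gz_g(y))$.

For an integer vector $\mathbf j$ with $0\le j_g\le|\Gamma_g|$, let
$$C(\mathbf j)=\#\{y\in Y':\ \delta'_g(y)=j_g\text{ for every }g\text{ with }j_g\ge1\}.$$
The number of such vectors is $2^{O(\lambda\sqrt N)}$, which is negligible.

**Lemma 6.1.** *If $\sum_gj_g\le3\nu$, then $C(\mathbf j)$ can be computed in time (3.1).*

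**Proof.** Let $j\ge1$, and let $\chi_t(z)$ be $-1$ raised to the $t$th bit of $az$. Then
$$[\delta(az)=j]=2^{-j}(1-\chi_j)\prod_{t<j}(1+\chi_t).$$
Multiplication by $a$ is linear over $\mathbb F_2$. Hence each product of the $\chi_t$ equals $\prod_{i\in J}(1-2z_i)$ for some set $J$ of coordinates.

It follows that, in the unique multilinear polynomial for $[\delta(az)=j]$, every coefficient of degree $t\ge j$ is divisible by $2^{t-j}$. By Möbius inversion, all its coefficients are integers. They can be computed in time $2^{O(\Delta N/K)}$, which is negligible.

Write $C(\mathbf j)$ as the sum over $Y'$ of the product of these polynomials, using the constant $1$ where $j_g=0$. Split each polynomial into its homogeneous parts. A product of parts of total degree at least $4\nu$ is divisible by $2^{4\nu-\sum j_g}$, and hence by $2^\nu$. The other products are negligible in number, and Corollary 5.4 sums each of them. This determines $C(\mathbf j)$ modulo $2^\nu$, which suffices because $0\le C(\mathbf j)\le2^H<2^\nu$. □

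**Theorem 6.2.** *The accepted tours of an advice can be counted in time (3.1).*

**Proof.** Put $w(0)=0$ and $w(j)=2^{\lceil j/2\rceil}$ for $j\ge1$. Choose $a'_1,a'_2,\dots$ in turn, taking $a'_t$ to minimize
$$\Psi_t=\sum_{y\in Y'}\prod_{g\le t}\big(1+w(\delta'_g(y))\big)=\sum_{\mathbf j}C(\mathbf j)\prod_{g:\,j_g\ge1}w(j_g).$$
Here $\mathbf j$ ranges over the vectors supported on the first $t$ bundles. By (5.1) with $\ell=0$, these choices give $\Psi_t\le7^t2^H<2^\nu$. Therefore
$$\sum_{g\le t}\delta'_g(y)<2\nu\qquad\text{for all }y\in Y'.\tag{6.1}$$

With an arbitrary next multiplier, the sum in (6.1) increases by at most $\Delta N/K\le\nu$. So only vectors with $\sum j_g\le3\nu$ contribute to $\Psi_{t+1}$, and Lemma 6.1 evaluates it. The number of multipliers to try is again negligible.

Finally, $[z_g=0]=1-\sum_{j\ge1}[\delta'_g=j]$. The number of accepted tours is therefore
$$\sum_{\mathbf j}(-1)^{\#\{g:\,j_g\ge1\}}\,C(\mathbf j).$$
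By (6.1), every nonzero term is covered by Lemma 6.1. □

**Proof of Theorem 2.3.** To decide consistency, apply Theorem 6.2 to every advice and use Theorem 4.3.

To find a scenario, first scale and close the intervals as in Lemma 3.1. By Theorem 3.3, if the network is consistent, it has a solution with all $|X_v-X_1|\le U$, for an explicit integer $U$ of $B+O(\log n)$ bits. Add these bounds as edges. A consistent network with closed integer endpoints has an integer solution, given by shortest paths in a consistent labeling. We may therefore bisect the added intervals over the integers, preserving consistency, until each is a point. This takes polynomially many consistency tests. Then undo the scaling.

For the minimal network, the set of values of $X_v-X_u$ is the union of its ranges over the consistent labelings. Strict bounds do not change the endpoints of such a range, because the solutions of a consistent STP are dense among those of its closed version. By Theorem 2.1, each finite endpoint is thus an integer of absolute value at most $n2^B$.

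The set is consequently determined by the multiples $z$ of $1/2$ that it contains with $|z|\le n2^B+1$. Test each $z$ in increasing order, by adding the edge $X_v-X_u=z$ and doubling all endpoints, and output the intervals as they are found. The number of tests is negligible.

All these tests involve $O(e)$ edges and endpoints of $B+O(\log n)$ bits, so each takes time (2.1). □

**Illustration.** In Example 1.1, $d$ and $k$ are bounded. If all durations and bounds are integers of at most $n^{1-\varepsilon}$ bits, the possible arrival times at every stop are found in time $2^{O(n(\log\log n)^2/\sqrt{\log n})}$.

## 7. Relations to other formalisms

Allen's interval algebra [1] and the disjunctive temporal problem [17] use disjunctions that involve more than two time points. Both are Boolean combinations of difference constraints. With auxiliary points and one large constant, their satisfiability reduces to that of a TCSP.

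**Corollary 7.1.** *Fix $\varepsilon>0$. Consider a Boolean circuit of fan-in at most two over atoms $X_v-X_u\le c$, with $m\ge4$ gates and atoms in all. If the constants are integers of at most $m^{1-\varepsilon}$ bits, then satisfiability over the reals can be decided in time $2^{O(m(\log\log m)^2/\sqrt{\log m})}$.*

**Proof.** Let $W$ be the largest absolute value of a constant. In a solution, any gap larger than $W+1$ between consecutive values can be shrunk to $W+1$ without changing the truth of an atom. So we may confine all variables to $[0,U]$ relative to an origin, where $U=2m(W+1)$. Put $Z=2U+4$.

Give each atom and each gate a point $P\in\{0,Z\}$, where $0$ means true. For an atom $X_v-X_u\le c$, add a point $X'$ with
$$X'-X_u\in\{0,Z\},\qquad X'-P\in[0,U],\qquad X_v-X'\in[-U,c]\cup(c-Z,U-Z].$$
The first two constraints force $X'=X_u+P$. The third then says that $P$ is the truth value of the atom.

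For a gate, add a point $Q\in\{0,1,2,3\}$ that selects a row of its truth table. For each input or output point $P$ of the gate, the difference $Q-P$ determines both $Q$ and $P$. One edge with at most four allowed values thus enforces agreement with the row.

Require the output to be true. The network has $\Theta(m)$ points, $O(m)$ edges, $k\le4$ and $O(m^{1-\varepsilon})$-bit endpoints, so Theorem 2.3 applies. □

Two classical problems indicate why our restrictions are hard to remove.

Subset Sum with items $w_1,\dots,w_m$ and target $t$ is the TCSP on a cycle with $X_i-X_{i-1}\in\{0,w_i\}$ and $X_m-X_0=t$. Without the restriction on $B$, Theorem 2.3 would solve it in time $2^{o(m)}$, up to a polynomial in the input length. The best bound we know of is $O(2^{0.49m})$ [14].

Coloring a graph with $c$ colors is the TCSP with $X_v\in[1,c]$ for each vertex and $|X_u-X_v|\ge1$ for each edge. A $2^{o(n)}$ bound for dense networks, even with $k=2$, would compute the chromatic number in subexponential time. We know of no such algorithm.

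## 8. Summary and conclusions

For integer endpoints of at most $n^{1-\varepsilon}\log k$ bits, the three reasoning tasks of Dechter, Meiri and Pearl can be performed in time $k^{o(e)}$. Under the same restriction, the time is subexponential in the number of time points whenever the average degree and the number of intervals per edge are polylogarithmic. The algorithm is deterministic and uses polynomial working space. The gain is asymptotic, and we make no claim of practical efficiency.

Two cases remain open. For endpoints of unrestricted length, a $k^{o(e)}$ bound would have to include Subset Sum. For dense networks, our method does not improve on the $(dk)^{O(n)}$ enumeration of tours.

## Appendix A. Proof of Lemma 5.2

We express (5.3) through ring CSPs. The time of a vertex is known to the block that contains its position, whereas the weights $F_\Gamma$ are attached to vertices and edges. Information must therefore pass between positions and vertices, without spending $\log N$ bits on the name of each vertex.

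We do this by repeated halving. The construction adapts the encoding of Hamiltonian cycles by Koana, Kumabe and Nederlof [11], and adds data of variable length.

**Tags.** A *tag* on link $i$ is a pair $(\tau,\xi)$, where $\xi$ is a bit string of length $j$ with $1\le j\le q_i$. Its *size* is $\ell_i+j$. The first end *approves* the tag if $\xi$ is a prefix of $a_i\alpha_{i\tau}$. The second end approves it if $\xi$, with its last bit flipped, is a prefix of $a_i\beta_{i\tau}$.

A tag with given $\tau$ and $j$ that both ends approve exists exactly when $\delta_{i\tau}(y)=j$, and it is then unique. Thus the selections that hold for $y$ correspond bijectively to the ways of putting approved tags on some of the links. Cost corresponds to total size.

The *note* of a vertex lists the tags on its incident edges, in a fixed order. Each of its at most $\Delta$ entries consists of a $1$, fixed-length fields for the local edge number, $\tau$ and $j$, and then $\xi$. A final $0$ ends the note. Notes form a prefix-free set, and an entry has at most $\ell+j+4$ bits.

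**Records.** For $0\le h\le\log s$, a *record of level $h$* consists of a start vertex and $2^h$ pairs (move number, note). Its *size* is the total bit length of these pairs.

For $h\ge1$, following the moves determines two *halves*, which are records of level $h-1$. The *middle* of the record is the start of its second half. For $h=0$, the middle is the start.

A tagged tour has $N/2^h$ records of level $h$, obtained by cutting it into consecutive segments. There is a bound $\rho=N^{o(1)}\kappa$, with $\rho\ge\kappa$, on the size of any record and on the total size of the edge tags at any vertex.

**Variables.** We describe a tagged tour by the following variables.

- $P_p$ is the record of piece $p$. Its start vertex is given by the pins.
- $S_{h,g,g'}$ is the set of level-$h$ records with start in group $g$ and middle in group $g'$.
- $E_{g,g'}$ is the set of tagged edges from $g$ to $g'$, with their tags.
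- $U_i$ is the tag on listed inequality $i$, or is empty.

The size of a value is the total size of its records or tags. A *profile* prescribes the size of every variable. We consider only the profiles with the following properties.

1. The sizes of the $E$ and $U$ variables sum to at most $L$.
2. The sizes of the $P$ variables sum to at most $H+N+10L$. So do those of the $S$ variables on each level.
3. Each $P_p$ has size at most $\rho$. On each level, the $S$ variables with a given group as an index have total size at most $2\rho N/K$. So do the $E$ variables with a given group as an index.

Every tagged tour of cost at most $L$ has such a profile. There are $O(N/s)$ variables, and each size takes $O(\lambda+\kappa)$ bits, so the number of profiles is negligible.

Fix a profile. The domain of each variable consists of all values of its type that have the prescribed size.

**Factors.** The factors (a)–(f) take the value $1$ if their condition holds, and $0$ otherwise.

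(a) For each group $g$, the records $P_p$ that start in $g$ are exactly the members of $\bigcup_{g'}S_{\log s,g,g'}$.

(b) For each $h\ge1$ and each $g$, take the first halves of the records in all $S_{h,g,g'}$ and the second halves of the records in all $S_{h,g',g}$. As a multiset, they equal $\bigcup_{g'}S_{h-1,g,g'}$.

(c) For each $g$, the set $S_{0,g,g}$ has exactly one record for each vertex of $g$. Its note lists exactly the tags that the variables $E_{g,g'}$ and $E_{g',g}$ place on the edges at that vertex.

(d) For each block, one factor reads its variables $P_p$. It checks the pins, and that each piece leads to the pinned start of the next piece, if any. Starting from the time of the block's first anchor, it computes all times in the block. It checks the anchor times in the block and at the start of the next block. It also checks that every vertex approves the tags in its note.

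(e) For each cluster, one factor reads its variables $P_p$ and checks the cluster condition in the definition of a fitting tour.

(f) For each block, the tags $U_i$ are approved by those of their ends that are pinned in the block. We divide these variables into batches of width at most $2M\rho$, all but one of width at least $M\rho$. This is possible because each has width $O(N^{1-\varepsilon}\kappa)\le M\rho$. Each batch has its own factor, which also reads the variables $P_p$ of the block.

(g) Each $E$ or $U$ variable has the corresponding weight $F_\Gamma$ as a factor.

Suppose that (a)–(f) hold. By (d), the pieces form a single sequence of moves. By (a) and (b), the $S$ variables are precisely the successive halvings of the pieces. By (c), every vertex occurs once, so the sequence is a tour, and its notes agree with the $E$ variables. By induction over the blocks, the times computed in (d) are the true times. Conditions (d)–(f) then say that the tour fits the advice and that all tags are approved.

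Conversely, each pair $(y,\omega)$ in (5.3) determines exactly one profile and one assignment satisfying (a)–(f). Hence (5.3) is the sum of the partition functions over all profiles.

**Total width.** Suppose that a finite collection of items satisfies $\sum2^{-\mathrm{size}}=Z$. The number of its subsets of total size $t$ is at most
$$2^t\prod\big(1+2^{-\mathrm{size}}\big)\le2^{t+2Z}.\tag{A.1}$$

By Kraft's inequality, the records of a given level and start vertex contribute at most $1$ to $Z$. The possible tags on an edge contribute $m_iq_i2^{-\ell}\le1/\Delta$. So the values of $Z$ sum to at most $N$ over the $S$ variables of one level, and also over the $E$ variables.

By (A.1), each of these families has total width $O(L)$. A variable $P_p$ or $U_i$ has width at most its size, so the same bound holds for those two families.

Outside (f), every variable occurs in a bounded number of factors. In (f), the $P$ variables of a block have width at most $M\rho$, so a batch of width at least $M\rho$ pays for reading them again. There are $O(\log\lambda)$ levels, and the total width is $O(L\log\lambda)$.

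**Largest width.** A value of size $t$ can be written out, names included, in $O(\lambda t)$ bits. By property 3 of profiles, the factors (a)–(c), and those of (g) on $E$ variables, have width $O(\lambda\rho N/K)\le N^{3/4+o(1)}\kappa$. All other factors have width $O(M\rho)$. Since $\varepsilon\le1/2$, every factor has width at most $N^{1-\varepsilon/2+o(1)}\kappa$.

**Running time.** The explicit encodings allow us to number the elements of each domain, and to decode a number, by exhaustive search in negligible time and polynomial space. Hence every factor can be evaluated in negligible time.

The integer (5.3) has polynomial length, so we can recover it by working modulo a power of two with polynomially many bits. Apply Theorem 2.2 with $w=\Theta(L\log\lambda)$ and $w_0=N^{1-\varepsilon/2+o(1)}\kappa$. Since $L\ge N\kappa$, we have $\log(2+w/w_0)=\Omega(\lambda)$. Each profile therefore takes $2^{O(L\log\lambda/\sqrt\lambda)}$ operations. By (5.2), the total time is (3.1). □
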